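# The Normal Map Is a Gradient up to the Angle arctan(λL): Preconditioning without Scaled Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal map-based proximal stochastic gradient method (Norm-SGD) treats Robinson's normal map as if it were a gradient, which in general it is not. We determine how far from a gradient it can be. If the smooth part of the problem has an $L$-Lipschitz gradient and $\lambda$ is the proximal parameter, the normal map stays within the angle $\arctan(\lambda L)$ of the gradient of an explicit merit function. No choice of merit function guarantees a smaller angle. As a consequence, the steps of Norm-SGD may be turned by any angle $\theta$ with $\lambda L\tan\theta<1$ while the proximal step remains Euclidean. This covers time-varying preconditioners and Adam-, sign- and Muon-type momentum steps. For nonconvex problems, we prove complexity bounds, global convergence, iterate convergence, and finite-time manifold identification for all these methods. The condition is exact. In particular, a fixed preconditioner with condition number $\kappa$ drives the normal map to zero on all problems if and only if $\lambda L(\kappa-1)<2\sqrt\kappa$.

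## 1. Introduction

This work concerns stochastic methods for the composite problem

$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x).\tag{1.1}$$

We impose the following conditions throughout.

- **(H.1)** The function $\varphi:\mathbb R^n\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous. The function $f$ is $C^1$ on an open set containing $\operatorname{dom}\varphi$, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}\varphi$, where $L>0$.
- **(H.2)** $\bar\psi:=\inf\psi>-\infty$.

For $\lambda>0$, Robinson's normal map [20] is

$$F(z):=\nabla f(x)+\lambda^{-1}(z-x),\qquad x=\operatorname{prox}_{\lambda\varphi}(z).$$

Since $F(z)\in\partial\psi(x)$, we have

$$\operatorname{dist}(0,\partial\psi(x))\le\|F(z)\|.\tag{1.2}$$

Qiu, Jiang, and Milzarek [18] introduced Norm-SGD, the iteration

$$z^{k+1}=z^k-\alpha_kh^k,\qquad h^k:=g^k+\lambda^{-1}(z^k-x^k),\qquad x^k=\operatorname{prox}_{\lambda\varphi}(z^k).$$

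Here $g^k=\nabla f(x^k)+e^k$ is a stochastic gradient, so that $h^k=F(z^k)+e^k$. We use their stochastic model. The error $e^k$ is $\mathcal F_{k+1}$-measurable for a filtration $\{\mathcal F_k\}$, we write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and the following conditions are used.

- **(S.1)** $\mathbb E_k[e^k]=0$.
- **(S.2)** $\mathbb E_k\|e^k\|^2\le\sigma_k^2$ for deterministic numbers $\sigma_k$.
- **(S.3)** $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2\sigma_k^2<\infty$.

Norm-SGD converges almost surely (a.s.) and, unlike proximal SGD, identifies active manifolds [18]. It is obtained by separating the step size from the proximal parameter. It is natural to ask whether the *metric* of the step can also be separated from that of the proximity operator.

For proximal SGD this fails at once, because the fixed points of $x\mapsto\operatorname{prox}_{\alpha\varphi}(x-\alpha D\nabla f(x))$ solve the wrong inclusion $0\in D\nabla f(x)+\partial\varphi(x)$. Adaptive proximal methods therefore evaluate the proximity operator in the metric $D^{-1}$. For group or nuclear norms, this generally requires an inner solver even if $D$ is diagonal.

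The update $z\mapsto z-\alpha DF(z)$ has the correct fixed points for every invertible $D$. If $F$ were a gradient, every positive definite $D$ would give a descent method. This leads to our question.

> *How far is the normal map from a gradient, and how far can the steps of Norm-SGD be turned before convergence is lost?*

Let $\theta\in[0,\frac\pi2)$ and $\nu\in(0,1]$. We call a vector $d$ **aligned** with $u$ if

$$\langle d,u\rangle\ge\cos\theta\,\|d\|\|u\|\qquad\text{and}\qquad\nu\|u\|\le\|d\|\le\|u\|.$$

We study the following family of methods.

> **Steered Norm-SGD.** Choose $\lambda,\rho>0$, step sizes $\alpha_k>0$, and $z^0\in\mathbb R^n$. Set $m^0=0$ and fix one of the two variants below.
>
> **For** $k=0,1,\dots$, compute $x^k=\operatorname{prox}_{\lambda\varphi}(z^k)$ and $h^k=g^k+\lambda^{-1}(z^k-x^k)$, and update as follows.
>
> **(P)** *Preconditioning.* Set $z^{k+1}=z^k-\alpha_kD_kh^k$, where $D_k$ is an $\mathcal F_k$-measurable matrix such that $D_ku$ is aligned with $u$ for all $u$.
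>
> **(M)** *Momentum.* Set $m^{k+1}=(1-\rho\alpha_k)m^k+\rho\alpha_kh^k$ and $z^{k+1}=z^k-\alpha_kd^k$, where $d^k$ is any $\mathcal F_{k+1}$-measurable vector aligned with $m^{k+1}$.

An iteration needs one stochastic gradient and one Euclidean proximal step. Our results are as follows.

- *(Angle)* For every $\lambda>0$, the gradient of an explicit merit function is within the angle $\arctan(\lambda L)$ of $F$. Functions with Lipschitz gradients come arbitrarily close to this angle, and it cannot be improved (Section 2).
- *(Complexity and global convergence)* If $\lambda L\tan\theta<1$, both variants find an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-4})$ stochastic gradients, and $F(z^k)\to0$ a.s. The preconditioners need not converge or vary slowly (Section 3).
- *(Iterate convergence and identification)* Under the Kurdyka–Łojasiewicz (KL) property, the iterates a.s. converge unless they tend to infinity. They identify the active manifold of a nondegenerate limit in finite time (Section 4).
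- *(Sharpness)* Every positively homogeneous direction rule that turns some vector by an angle $\theta$ with $\lambda L\tan\theta\ge1$ fails on some problem. Strictly beyond the threshold, each fixed positive definite preconditioner fails with probability one on a strongly convex problem with compact domain (Section 5).

### 1.1. Designing the directions

The table lists four rules for which $d$ is aligned with $u$. The first row is Kantorovich's inequality. In the other rows $\langle d,u\rangle=\|d\|^2$, and the entries follow by comparing norms.

| Direction $d$ | $\cos\theta$ | $\nu$ | Condition $\lambda L\tan\theta<1$ |
|---|---|---|---|
| $Du$, with $D$ symmetric and $\kappa^{-1}I\preceq D\preceq I$ | $\frac{2\sqrt\kappa}{\kappa+1}$ | $\kappa^{-1}$ | $\lambda L(\kappa-1)<2\sqrt\kappa$ |
| $\frac1n\lVert u\rVert_1\operatorname{sign}(u)$, with $\operatorname{sign}(0)=1$ | $n^{-1/2}$ | $n^{-1/2}$ | $\lambda L\sqrt{n-1}<1$ |
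| $\frac1r\lVert u\rVert_*UV^\top$, for a thin SVD $u=U\Sigma V^\top\in\mathbb R^{n_1\times n_2}$ and $r=\min\{n_1,n_2\}$ | $r^{-1/2}$ | $r^{-1/2}$ | $\lambda L\sqrt{r-1}<1$ |
| keep the $s$ largest entries of $u$ in magnitude | $\sqrt{s/n}$ | $\sqrt{s/n}$ | $\lambda L\sqrt{n/s-1}<1$ |

In variant (M), the matrix in the first row may depend on the current sample. It can thus be an Adam-type scaling with its spectrum clipped to $[\kappa^{-1},1]$. The third row is a rescaled form of the orthogonalized step in Muon [11].

Since $\lambda$ is a free parameter, each rule can be combined with every convex $\varphi$. We do require a bounded condition number and a momentum weight proportional to $\alpha_k$. Adam and Muon with constant momentum parameters and vanishing step sizes are not covered.

### 1.2. Further background

*Merit functions.* Ouyang and Milzarek [17] introduced merit functions of the form $\psi(\operatorname{prox}_{\lambda\varphi}(z))+c\|F(z)\|^2$. They are used to globalize semismooth Newton methods in [17, 26] and to prove approximate descent along $-F$ in [18]. We use the same family, with twice the weight chosen in [18]. To our knowledge, the resulting angle bound and its optimality are new.

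The closest analogue is the forward–backward envelope [23]. For $f\in C^2$, its gradient is $I-\lambda\nabla^2f(x)$ times the natural residual. This gives the angle $\arcsin(\lambda L)$, and only for $\lambda L<1$. Moreover, inserting a stochastic gradient into the natural residual creates a bias.

*Two metrics.* The two-metric projection methods of Gafni and Bertsekas [6] keep a Euclidean projection by adapting the scaling to the active constraints. Solodov and Tseng [22] allow an arbitrary fixed scaling for monotone variational inequalities. Monotonicity of the normal map is studied in [27]. These results are deterministic.

*Adaptive proximal methods.* The stochastic methods in [5, 10, 25, 28] use scaled proximal steps. Closest to our aims is the method of Huang and Lee [10], which solves its subproblems by an inner loop. They prove identification on the event that the iterates converge and leave iterate convergence open. Our methods have no inner loop, and convergence of the iterates is part of the conclusion.

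## 2. The normal map as an inexact gradient

We use the constants

$$\chi:=\arctan(\lambda L),\qquad\Lambda:=\sqrt{L^2+\lambda^{-2}}=\frac1{\lambda\cos\chi}.$$

Section 2.1 proves the angle bound and Section 2.2 shows that it is optimal. Section 2.3 derives one descent estimate for both variants of the method.

### 2.1. Merit function and angle bound

**Definition 2.1 (Merit function).** We set

$$H(z):=\psi(\operatorname{prox}_{\lambda\varphi}(z))+\frac{\lambda}{2(1+\lambda^2L^2)}\|F(z)\|^2 .$$

The weight of $\|F(z)\|^2$ equals $\frac\lambda2\cos^2\chi$.

**Theorem 2.2 (Angle bound).** *Let (H.1) hold. Then $F$ is $\Lambda$-Lipschitz, and for all $z,z'\in\mathbb R^n$,*

$$\big|H(z')-H(z)-\langle F(z),z'-z\rangle\big|\le\sin\chi\,\|F(z)\|\|z'-z\|+\Lambda\|z'-z\|^2.\tag{2.1}$$

*Consequently, $H$ is locally Lipschitz, and every Clarke subgradient $w$ of $H$ at $z$ satisfies*

$$\|w-F(z)\|\le\sin\chi\,\|F(z)\|.\tag{2.2}$$

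*In particular, if $F(z)\ne0$, then $w\neq0$ and $\angle(w,F(z))\le\arctan(\lambda L)$.*

*Proof.* Write $z=x+\lambda v$ and $z'=x'+\lambda v'$ with $v\in\partial\varphi(x)$ and $v'\in\partial\varphi(x')$. Set

$$p:=x'-x,\qquad q:=\lambda(v'-v),\qquad\ell:=\nabla f(x')-\nabla f(x).$$

Then $z'-z=p+q$ and $\|\ell\|\le L\|p\|$. Monotonicity of $\partial\varphi$ gives $\langle p,q\rangle\ge0$, so $\|p\|^2+\|q\|^2\le\|z'-z\|^2$. By the Cauchy–Schwarz inequality,

$$\|F(z')-F(z)\|^2=\|\ell+\lambda^{-1}q\|^2\le\Lambda^2(\|p\|^2+\|q\|^2).\tag{2.3}$$

This proves the Lipschitz bound.

Convexity gives $\langle v,p\rangle\le\varphi(x')-\varphi(x)\le\langle v',p\rangle$. Combining this with the descent lemma for $f$, we obtain

$$\psi(x')-\psi(x)=\langle F(z),p\rangle+R_1,\qquad-\tfrac L2\|p\|^2\le R_1\le\tfrac L2\|p\|^2+\tfrac1\lambda\langle p,q\rangle.$$

Expanding the square and using (2.3) gives

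$$\tfrac\lambda2\cos^2\chi\,\big(\|F(z')\|^2-\|F(z)\|^2\big)=\cos^2\chi\,\langle F(z),\lambda\ell+q\rangle+R_2,\qquad0\le R_2\le\tfrac1{2\lambda}(\|p\|^2+\|q\|^2).$$

We add the two identities and subtract $\langle F(z),p+q\rangle$:

$$H(z')-H(z)-\langle F(z),z'-z\rangle=\langle F(z),\ \lambda\cos^2\chi\,\ell-\sin^2\chi\,q\rangle+R_1+R_2.$$

Here $|R_1+R_2|\le\frac12(L+\lambda^{-1})\|p+q\|^2\le\Lambda\|z'-z\|^2$. Since $\lambda L=\tan\chi$, we also have

$$\|\lambda\cos^2\chi\,\ell-\sin^2\chi\,q\|\le\sin\chi\,\big(\cos\chi\,\|p\|+\sin\chi\,\|q\|\big)\le\sin\chi\,\|z'-z\|.$$

This proves (2.1). Wherever $H$ is differentiable, (2.1) gives (2.2) for $w=\nabla H(z)$. As $F$ is continuous, (2.2) is preserved under the limits and convex combinations that generate the Clarke subdifferential. ∎

The nonsmoothness of $H$ can be removed at an arbitrarily small cost. The proof uses Lasry–Lions regularization [13] and is given in Appendix A.1.

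**Corollary 2.3 (Smooth merit functions).** *Let (H.1)–(H.2) hold. For every $\varepsilon>0$, there is a function $\Psi\ge\bar\psi$ with globally Lipschitz gradient such that*

$$\|\nabla\Psi(z)-F(z)\|\le(\sin\chi+\varepsilon)\|F(z)\|\qquad\text{for all }z.$$

Thus, for every $\lambda$, Norm-SGD is a stochastic method with gradient-related directions, in the sense of [3], for a smooth unconstrained problem.

### 2.2. Optimality of the angle

For $a\in(0,L)$, define the following function on $\mathbb R^2$:

$$f_a(x):=\tfrac a2(x_1^2-x_2^2)+bx_1x_2,\qquad b:=\sqrt{L^2-a^2}.\tag{2.4}$$

Its Hessian has the eigenvalues $\pm L$.

**Proposition 2.4.** *Let $\lambda,L>0$ and $0\le\chi'<\arctan(\lambda L)$. There is a problem on $\mathbb R^2$ satisfying (H.1)–(H.2) for which no locally Lipschitz function $V$ has the following property: whenever $F(z)\neq0$, all Clarke subgradients of $V$ at $z$ are nonzero and make an angle of at most $\chi'$ with $F(z)$.*

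*Proof.* Let $f=f_a$ and let $\varphi$ be the indicator function of $\mathbb R\times\{0\}$. Then $\psi\ge0$ and

$$F(z)=Jz,\qquad J=\begin{pmatrix}a&0\\b&\lambda^{-1}\end{pmatrix}.$$

Define $t\in(0,\frac\pi2)$ by $\cot t=b/(a+\lambda^{-1})$. As $a\to0$ we have $t\to\frac\pi2-\chi$, so we can fix $a$ with $t+\chi'<\frac\pi2$.

Let $R$ be the counterclockwise rotation by $t$. Then $\det(RJ)=a/\lambda>0$ and

$$\operatorname{tr}(RJ)=(a+\lambda^{-1})\cos t-b\sin t=0.$$

Hence every nonzero solution of $\dot z=RF(z)$ is periodic. If $V$ existed, each of its subgradients along such a solution would make an angle of at most $t+\chi'<\frac\pi2$ with $\dot z$. By Clarke's chain rule [4, Theorem 2.3.10], $V$ would increase strictly along a closed curve, which is impossible. ∎

### 2.3. Approximate descent

We set

$$\gamma:=\cos\theta-\sin\chi,\qquad\eta:=\gamma\nu,\qquad\beta_k:=\rho\alpha_k,\qquad\tau_k:=\sum_{i=0}^k\alpha_i.$$

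Note that $\gamma>0$ if and only if $\theta+\chi<\frac\pi2$, that is, $\lambda L\tan\theta<1$. Our condition on the algorithm is:

- **(A)** $\lambda L\tan\theta<1$, $\ \rho\ge16\Lambda/\gamma$, and $\alpha_k\le1/\rho$ for all $k$.

Under (A), we have $0<\eta\le\gamma\le1$. In variant (P), the parameter $\rho$ occurs only in the analysis.

Instead of the time windows of [18, 24], we average the noise. For (P), this is a perturbed-state argument as in [12]. For (M), it is the tracking argument for moving averages used in [7, 8]. Let $\tilde e^k:=D_ke^k$ in (P) and $\tilde e^k:=e^k$ in (M), and define

$$\zeta^0:=0,\qquad\zeta^{k+1}:=(1-\beta_k)\zeta^k+\beta_k\tilde e^k,\qquad r_k:=\big(\|\zeta^k\|^2+\|\zeta^{k+1}\|^2\big)^{1/2}.$$

The next lemma is proved in Appendix A.2.

**Lemma 2.5 (Averaged noise).** *Let (S.1)–(S.2) and (A) hold.*

*(a) For all $K$, we have $\sum_{k<K}\alpha_k\mathbb E[r_k^2]\le2\rho\sum_{k<K}\alpha_k^2\sigma_k^2$.*

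*(b) Under (S.3), we have $r_k\to0$ a.s. and $\mathbb E[r_k^2]\to0$.*

*(c) If $\sum_k\alpha_k^2\sigma_k^2\tau_k^\mu<\infty$ for some $\mu>0$, then $\sum_k\alpha_k\tau_k^\mu r_k^2<\infty$ a.s.*

To treat both variants together, we introduce the following auxiliary quantities:

$$\begin{aligned}\text{(P):}\quad&y^k:=z^k+\zeta^k/\rho,&&u^k:=F(z^k),&&w^k:=\zeta^k,&&b_k:=0,\qquad d^k:=D_ku^k;\\\text{(M):}\quad&y^k:=z^k,&&u^k:=m^{k+1},&&w^k:=0,&&b_k:=\|m^k-\zeta^k-F(z^k)\|.\end{aligned}$$

**Lemma 2.6 (Common form).** *Let (H.1) and (A) hold. In both variants, $d^k$ is aligned with $u^k$, and*

$$y^{k+1}=y^k-\alpha_k(d^k+w^k),\qquad\|w^k\|\le r_k,\qquad\Lambda\|y^k-z^k\|\le r_k,\tag{2.5}$$

$$\|u^k-F(y^k)\|\le r_k+b_k,\qquad b_{k+1}\le(1-\beta_k)b_k+\Lambda\alpha_k\|d^k\|.\tag{2.6}$$

*Proof.* In (P), we have

$$z^{k+1}-z^k=-\alpha_k(d^k+\tilde e^k)\qquad\text{and}\qquad(\zeta^{k+1}-\zeta^k)/\rho=\alpha_k(\tilde e^k-\zeta^k).$$

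Their sum is the recursion for $y^k$. The bounds follow from $\Lambda\le\rho$ and the Lipschitz continuity of $F$.

In (M), (2.5) is immediate. Both bounds in (2.6) follow from the identity

$$m^{k+1}-\zeta^{k+1}-F(z^k)=(1-\beta_k)\big(m^k-\zeta^k-F(z^k)\big)$$

and from $\|F(z^{k+1})-F(z^k)\|\le\Lambda\alpha_k\|d^k\|$. ∎

Now set

$$A_k:=\big(\|F(y^k)\|^2+b_k^2\big)^{1/2},\qquad V_k:=H(y^k)+\frac{16}{\gamma\rho}b_k^2,\qquad\hat x^k:=\operatorname{prox}_{\lambda\varphi}(y^k).$$

Both $\frac\lambda2\cos^2\chi$ and $\frac{16}{\gamma\rho}$ are at most $1/\Lambda$. Together with (2.5), this gives

$$\psi(\hat x^k)\le V_k\le\psi(\hat x^k)+A_k^2/\Lambda,\qquad\|F(z^k)\|\le A_k+r_k.\tag{2.7}$$

**Proposition 2.7 (Approximate descent).** *Let (H.1) and (A) hold. Along every sample path,*

$$V_{k+1}\le V_k-\frac\eta4\alpha_kA_k^2+\frac{37}\eta\alpha_kr_k^2,\tag{2.8}$$

$$\|y^{k+1}-y^k\|\le2\alpha_k(A_k+r_k),\qquad A_{k+1}\le A_k+3\Lambda\alpha_k(A_k+r_k).\tag{2.9}$$

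*Proof.* We drop the index $k$ and write $a=\|F(y)\|$, $U=\|u\|$, $\delta=\|d\|$, and $Q=\delta U$. Alignment and (2.6) give

$$\delta^2\le Q,\qquad\eta U^2\le\gamma Q,\qquad|a-U|\le r+b,\qquad\langle F(y),d\rangle\ge Q\cos\theta-(r+b)\delta.$$

We apply (2.1) to the step (2.5) and use $2\Lambda\alpha\le\gamma/8$:

$$\begin{aligned}\frac{H(y^{k+1})-H(y^k)}\alpha&\le-\langle F(y),d+w\rangle+a(\delta+r)\sin\chi+2\Lambda\alpha(\delta^2+r^2)\\&\le-\gamma Q+2(r+b)\delta+2(U+r+b)r+\tfrac\gamma8Q+\tfrac18r^2.\end{aligned}$$

Young's inequality yields

$$2b\delta\le\tfrac\gamma8Q+\tfrac8\gamma b^2,\qquad2r\delta+2Ur\le4Ur\le\tfrac\gamma8Q+\tfrac{32}\eta r^2,\qquad2br\le b^2+r^2.$$

Therefore

$$\frac{H(y^{k+1})-H(y^k)}\alpha\le-\tfrac{5\gamma}8Q+\tfrac9\gamma b^2+\tfrac{36}\eta r^2.$$

By (2.6) and (A), we have $b_{k+1}\le(1-\beta)b+\beta\gamma\delta/16$. Convexity of the square then gives

$$\frac{16}{\gamma\rho}\cdot\frac{b_{k+1}^2-b^2}{\alpha}\le-\tfrac{16}\gamma b^2+\tfrac\gamma{16}Q.$$

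Adding the last two estimates, we obtain

$$\frac{V_{k+1}-V_k}\alpha\le-\tfrac\eta2U^2-7b^2+\tfrac{36}\eta r^2.$$

Finally, $a^2\le2U^2+4r^2+4b^2$ implies $-\frac\eta2U^2\le-\frac\eta4a^2+r^2+b^2$. This proves (2.8).

The first bound in (2.9) follows from $\delta+r\le a+b+2r\le2(A+r)$. By this bound and (2.6), each of $a$ and $b$ increases by at most $2\Lambda\alpha(A+r)$ in one step. Since $2\sqrt2\le3$, the second bound follows. ∎

## 3. Complexity and global convergence

In this section and the next, the iterates are generated by either variant of steered Norm-SGD.

### 3.1. Complexity

**Theorem 3.1 (Complexity).** *Let (H.1)–(H.2), (S.1)–(S.2), and (A) hold, and set $\Delta:=\psi(x^0)-\bar\psi+2\|F(z^0)\|^2/\Lambda$. For every $K\ge1$,*

$$\sum_{k<K}\alpha_k\,\mathbb E\|F(z^k)\|^2\le\frac{8\Delta}\eta+\frac{600\rho}{\eta^2}\sum_{k<K}\alpha_k^2\sigma_k^2.$$

*Proof.* We have $y^0=z^0$ and $b_0\le\|F(z^0)\|$, so (2.7) gives $V_0-V_K\le\Delta$. Summing (2.8) yields

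$$\sum_{k<K}\alpha_kA_k^2\le\frac{4\Delta}\eta+\frac{148}{\eta^2}\sum_{k<K}\alpha_kr_k^2.\tag{3.1}$$

Now use $\|F(z^k)\|^2\le2A_k^2+2r_k^2$, take expectations, and apply Lemma 2.5(a). ∎

**Remark 3.2.** Let $\sigma_k\le\sigma$ and $\alpha_k\equiv\rho^{-1}\min\{1,\eta^2\varepsilon^2/(1200\sigma^2)\}$. By (1.2), an iterate $x$ drawn uniformly from the first $K$ satisfies $\mathbb E[\operatorname{dist}(0,\partial\psi(x))^2]\le\varepsilon^2$ for

$$K=\mathcal O\Big(\frac{\rho\Delta}{\eta\,\varepsilon^2}+\frac{\rho\Delta\sigma^2}{\eta^3\varepsilon^4}\Big).$$

For $D_k=I$, $\lambda=1/L$, and $\rho=16\Lambda/\gamma$, this is the order obtained in [18]. The constants grow as $\eta$ decreases. The bound shows that steering preserves the dependence on $\varepsilon$; it does not assert a worst-case speed-up.

### 3.2. Global convergence

**Theorem 3.3 (Global convergence).** *Let (H.1)–(H.2), (S.1)–(S.3), and (A) hold. Then, almost surely,*

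$$F(z^k)\to0,\qquad\operatorname{dist}(0,\partial\psi(x^k))\to0,\qquad\psi(x^k)\to\psi^*$$

*for a finite random variable $\psi^*$. Moreover, $\mathbb E\|F(z^k)\|^2\to0$.*

*Proof.* We use the fact that a sequence converges if it is bounded below and its increments are bounded above by a nonnegative summable sequence.

By Lemma 2.5(a) and (3.1), the series $\sum_k\alpha_k(A_k^2+r_k^2)$ has finite expectation. Squaring the second bound in (2.9) gives

$$A_{k+1}^2\le A_k^2+C\alpha_k(A_k^2+r_k^2)$$

with a deterministic constant $C$. Hence $A_k^2$ converges a.s. and $\mathbb E[A_k^2]$ converges. Both limits are zero because $\sum_k\alpha_k=\infty$. The claims on $F(z^k)$ and $\partial\psi(x^k)$ now follow from (2.7), Lemma 2.5(b), and (1.2).

By (2.8), $V_k$ converges a.s. to some finite $\psi^*$. Since $b_k\to0$, we get $H(y^k)\to\psi^*$. As $y^k-z^k\to0$, inequality (2.1) gives $H(z^k)\to\psi^*$, and therefore $\psi(x^k)\to\psi^*$. ∎

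**Remark 3.4.** The almost sure statements also hold for a random initial point, since (3.1) is a pathwise bound. In variant (P), we may therefore start the analysis at an index after which $\alpha_k\le\gamma/(16\Lambda)$. For these statements, (A) then reduces to $\lambda L\tan\theta<1$.

## 4. Convergence of the iterates and identification

### 4.1. Iterate convergence

We add the KL property.

- **(H.3)** For every stationary point $\bar x$, there are $\varepsilon>0$ and a continuous concave function $\Phi_0:[0,\varepsilon)\to\mathbb R_+$, with $\Phi_0(0)=0$ and a positive continuous derivative on $(0,\varepsilon)$, such that
$$\Phi_0'(\psi(x)-\psi(\bar x))\operatorname{dist}(0,\partial\psi(x))\ge1$$
whenever $\|x-\bar x\|<\varepsilon$ and $0<\psi(x)-\psi(\bar x)<\varepsilon$.

Definable functions satisfy (H.3) [2]. The proof in [18] uses definability to obtain a subadditivity property of $1/\Phi_0'$. A case distinction lets us work with (H.3) alone. The step size condition below is the one in [18] and goes back to Tadić [24]. The last step of the proof is the standard argument of [1].

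**Theorem 4.1 (Iterate convergence).** *Let (H.1)–(H.3), (S.1)–(S.3), and (A) hold, and suppose that*

$$\sum_k\alpha_k^2\sigma_k^2\tau_k^\mu<\infty\qquad\text{for some }\mu>1.$$

*Then, almost surely, either $\|x^k\|\to\infty$ or $\{x^k\}$ converges to a stationary point of $\psi$.*

For bounded variances, the summability conditions hold if $\alpha_k=\Theta(k^{-s})$ with $s\in(\frac23,1]$.

*Proof.* Fix a sample path on which the almost sure conclusions of Lemma 2.5 and of the proof of Theorem 3.3 hold. Assume $\liminf_k\|x^k\|<\infty$.

**Step 1:** *Summable errors.* Let $R_k:=\frac{37}\eta\sum_{i\ge k}\alpha_ir_i^2$. Lemma 2.5(c) gives $R_k=\mathcal O(\tau_k^{-\mu})$. Fix $q\in(\max\{\frac12,\frac1\mu\},1)$.

The series $\sum_k\alpha_k\tau_k^{-p}$ converges for all $p>1$. Hence $\sum_k\alpha_kR_k^q<\infty$, and the Cauchy–Schwarz inequality gives $\sum_k\alpha_kr_k<\infty$. Thus

$$\varepsilon_k:=\alpha_k\big((3R_k)^q+r_k\big)$$

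is summable.

**Step 2:** *An accumulation point.* Since $z^k=x^k+\lambda(F(z^k)-\nabla f(x^k))$, the sequence $\{z^k\}$ has an accumulation point $\bar z$. It is also an accumulation point of $\{y^k\}$. By continuity, $F(\bar z)=0$ and $H(\bar z)=\psi^*$. Hence $\bar x:=\operatorname{prox}_{\lambda\varphi}(\bar z)$ is stationary and $\psi(\bar x)=\psi^*$. Let $\varepsilon$ and $\Phi_0$ be given by (H.3) at $\bar x$.

**Step 3:** *A bound on the step length.* Set $W_k:=V_k-\psi^*+R_k$. By (2.8),

$$W_k-W_{k+1}\ge\tfrac\eta4\alpha_kA_k^2,\qquad W_k\downarrow0.\tag{4.1}$$

Choose $k_0$ such that, for all $k\ge k_0$,

$$W_k<\varepsilon,\qquad\psi(\hat x^k)-\psi^*<\varepsilon,\qquad W_k^{2q}\le\Lambda W_k/3.$$

Define the increasing concave function $\Phi(t):=3\Phi_0(t/3)+t^{1-q}/(1-q)$. We claim that $k\ge k_0$ and $\|y^k-\bar z\|<\varepsilon$ imply

$$\alpha_kA_k\le\tfrac4\eta\big(\Phi(W_k)-\Phi(W_{k+1})\big)+\alpha_k(3R_k)^q.\tag{4.2}$$

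This is clear if $A_k\le(3R_k)^q$, so suppose that $A_k>(3R_k)^q$. Then $W_k>0$ by (4.1). By (2.7),

$$W_k\le\big(\psi(\hat x^k)-\psi^*\big)+A_k^2/\Lambda+R_k,$$

and one of the three terms is at least $W_k/3$.

- If it is the first, (H.3) applies at $\hat x^k$, because $\|\hat x^k-\bar x\|\le\|y^k-\bar z\|$. By (1.2) and concavity, $\Phi_0'(W_k/3)A_k\ge1$.
- If it is the second, then $A_k\ge W_k^q$ by the choice of $k_0$.
- If it is the third, then $A_k>(3R_k)^q\ge W_k^q$.

In each case, $\Phi'(W_k)A_k\ge1$. Concavity and (4.1) now give

$$\Phi(W_k)-\Phi(W_{k+1})\ge\Phi'(W_k)(W_k-W_{k+1})\ge\tfrac\eta4\alpha_kA_k.$$

This proves (4.2). For the same indices, (2.9) yields

$$\|y^{k+1}-y^k\|\le\tfrac8\eta\big(\Phi(W_k)-\Phi(W_{k+1})\big)+2\varepsilon_k.\tag{4.3}$$

**Step 4:** *Finite length.* Choose $j\ge k_0$ with

$$\|y^j-\bar z\|+\tfrac8\eta\Phi(W_j)+2\sum_{k\ge j}\varepsilon_k<\varepsilon.$$

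Summing (4.3) shows inductively that $\|y^k-\bar z\|<\varepsilon$ for all $k\ge j$. Hence (4.3) holds for all $k\ge j$, and $\sum_k\|y^{k+1}-y^k\|<\infty$. It follows that $y^k\to\bar z$, $z^k\to\bar z$, and $x^k\to\bar x$. ∎

### 4.2. Manifold identification

Partial smoothness is understood in the sense of Lewis [15]. We use the following result of Lee [14, Lemma 2], which builds on [9, 16], in the form stated in [18].

**Lemma 4.2.** *Let (H.1)–(H.2) hold. Let $\varphi$ be partly smooth at $\bar x$ relative to a $C^2$-manifold $\mathcal M$, and let $0\in\operatorname{ri}\partial\psi(\bar x)$. If $x^k\to\bar x$ and $\operatorname{dist}(0,\partial\psi(x^k))\to0$, then $x^k\in\mathcal M$ for all large $k$.*

**Theorem 4.3 (Identification).** *Under the assumptions of Theorem 4.1, the following holds a.s. on the event $\{\liminf_k\|x^k\|<\infty\}$. The limit $x^*=\lim_kx^k$ exists. If $\varphi$ is partly smooth at $x^*$ relative to $\mathcal M_{x^*}$ and $0\in\operatorname{ri}\partial\psi(x^*)$, then $x^k\in\mathcal M_{x^*}$ for all large $k$.*

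*Proof.* Theorems 3.3 and 4.1 verify the convergence hypotheses of Lemma 4.2 on almost every such path. ∎

## 5. Counterexamples at and beyond the threshold

### 5.1. Every direction rule fails at its own threshold

The next result applies to each direction rule separately.

**Theorem 5.1.** *Let $T:\mathbb R^n\to\mathbb R^n$ be positively homogeneous. Suppose that a unit vector $u$ satisfies $T(u)\neq0$ and $\angle(T(u),u)=\theta\in(0,\frac\pi2)$, where $\lambda L\tan\theta\ge1$. Then there is a problem satisfying (H.1)–(H.3), with global minimizer $0$, that has the following property.*

*Let $z^0=0$, $e^k\equiv0$, and $\sum_k\alpha_k=\infty$. Run either $z^{k+1}=z^k-\alpha_kT(h^k)$, or variant (M) with $d^k=T(m^{k+1})$ and $\rho\alpha_k\le1$. Then $F(z^k)=u$ for all $k$, and $\|x^k\|\to\infty$. If $\lambda L\tan\theta>1$, then in addition*

$$\psi(x^k)\to\infty\qquad\text{and}\qquad\operatorname{dist}(0,\partial\psi(x^k))=-\cos(\theta+\chi)>0\quad\text{for all }k\ge1.$$

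*Proof.* Choose orthonormal coordinates in which

$$v:=-\frac{T(u)}{\|T(u)\|}=(\cos\chi,\sin\chi,0,\dots,0),\qquad-u=(\cos(\theta+\chi),\sin(\theta+\chi),0,\dots,0).$$

Let $\varphi$ be the indicator function of the ray $\mathbb R_+\times\{0\}^{n-1}$, and let

$$f(x):=\langle u,x\rangle-Lx_1x_2.$$

On the ray, $\psi(x)=-\cos(\theta+\chi)\,x_1$. This is nonnegative because $\theta+\chi\in[\frac\pi2,\pi)$. The problem is semialgebraic, so (H.1)–(H.3) hold.

For $s\ge0$, we have $\operatorname{prox}_{\lambda\varphi}(sv)=(s\cos\chi,0,\dots,0)$. Since $\tan\chi=\lambda L$,

$$F(sv)=u+\big(0,\ s(\lambda^{-1}\sin\chi-L\cos\chi),\ 0,\dots,0\big)=u.$$

By induction, $z^k=s_kv$ with $s_k=\|T(u)\|\sum_{i<k}\alpha_ic_i$. Here $c_i=1$ without momentum. In variant (M), we have $m^{i+1}=c_iu$ with $c_i=1-\prod_{j\le i}(1-\rho\alpha_j)\ge\rho\alpha_0$. In both cases $s_k\to\infty$.

Finally, at points of the ray with $x_1>0$, we have $\partial\psi(x)=\{-\cos(\theta+\chi)\}\times\mathbb R^{n-1}$. All claims follow. ∎

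Strictly beyond the threshold, the method thus starts at the global minimizer and moves uphill forever. Each rule in Section 1.1 attains the listed angle, provided that $\kappa$ is the actual condition number. With scale-invariant tie breaking, all four conditions in the table are therefore exact.

**Corollary 5.2 (Exact threshold).** *Let $\lambda,L>0$, and let $D$ be symmetric positive definite with condition number $\kappa$. The following are equivalent.*

*(a) The iteration $z^{k+1}=z^k-\alpha_kDh^k$ satisfies $F(z^k)\to0$ a.s., from every initial point, whenever (H.1)–(H.2) and (S.1)–(S.3) hold.*

*(b) $\lambda L(\kappa-1)<2\sqrt\kappa$.*

*Proof.* After rescaling the step sizes, we may assume $\|D\|=1$. By Kantorovich's inequality, the largest angle $\theta$ between $u$ and $Du$ satisfies $\tan\theta=(\kappa-1)/(2\sqrt\kappa)$. For $\kappa>1$, it is attained in a plane spanned by eigenvectors for the two extreme eigenvalues. If (b) holds, apply Theorem 3.3 and Remark 3.4. Otherwise, apply Theorem 5.1 with $T=D$. ∎

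### 5.2. Almost sure failure on a strongly convex problem

Theorem 5.1 uses exact gradients, an unbounded domain, and a particular initial point. Strictly beyond the threshold, a fixed preconditioner fails without any of these features.

**Theorem 5.3.** *Let $D$ be symmetric positive definite with condition number $\kappa$, and let $\lambda L(\kappa-1)>2\sqrt\kappa$. There is a semialgebraic problem satisfying (H.1)–(H.3), with $\psi$ strongly convex and $\operatorname{dom}\varphi$ compact, that has the following property.*

*Let the errors $e^k\sim\mathcal N(0,\sigma^2I)$ be independent, where $\sigma>0$. Let $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then, for every $z^0$, the iteration $z^{k+1}=z^k-\alpha_kDh^k$ satisfies*

$$\liminf_{k\to\infty}\operatorname{dist}(0,\partial\psi(x^k))>0\qquad\text{a.s.}$$

*Proof.* It suffices to treat $n=2$. Indeed, the plane in the proof of Corollary 5.2 and its orthogonal complement are $D$-invariant. If $f$ depends only on the component in this plane and $\varphi=\infty$ off the plane, then that component of $z^k$ evolves on its own and determines $x^k$.

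**Step 1:** *The problem.* Let $\tan\theta=(\kappa-1)/(2\sqrt\kappa)$. Choose orthonormal coordinates such that $D(0,1)^\top=\delta(-\tan\theta,1)^\top$ with $\delta>0$. Let $f=f_a$ as in (2.4), and set

$$\varphi(x):=\frac{L^2}ax_2^2\quad\text{on }[-1,1]^2,\qquad\varphi(x):=\infty\quad\text{elsewhere}.$$

On the box,

$$\psi(x)=\tfrac12\langle x,Gx\rangle,\qquad G=\begin{pmatrix}a&b\\b&2L^2/a-a\end{pmatrix},\qquad\det G=L^2.$$

Thus $\psi$ is strongly convex with minimizer $0$.

The point $\operatorname{prox}_{\lambda\varphi}(z)$ is the projection of $(z_1,cz_2)$ onto the box, where $c=(1+2\lambda L^2/a)^{-1}$. Near $0$ we therefore have $F(z)=Jz$ with $J=G\operatorname{diag}(1,c)$. As $a\to0$,

$$J\to\begin{pmatrix}0&0\\L&\lambda^{-1}\end{pmatrix},\qquad\operatorname{tr}(DJ)\to\delta(\lambda^{-1}-L\tan\theta)<0.$$

Fix $a$ with $\operatorname{tr}(DJ)<0$. The matrix $B:=-DJ$ has positive trace and determinant, so its eigenvalues have positive real parts. By Lyapunov's theorem, there is $S\succ0$ with $SB+B^\top S=I$. With $\|y\|_S^2=\langle y,Sy\rangle$, we obtain

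$$\|y+\alpha B(y+w)\|_S^2\ge\|y\|_S^2+\alpha\big(\|y\|^2+2\langle Sy,Bw\rangle\big)\tag{5.1}$$

for all $y,w$ and $\alpha>0$.

**Step 2:** *The event $\{z^k\to0\}$ is null.* For $j\ge1$, let $\Omega_j$ be the event that the solution of

$$\xi^j=z^j,\qquad\xi^{k+1}=\xi^k+\alpha_kB\xi^k-\alpha_kDe^k\quad(k\ge j)$$

tends to $0$. Since $F$ is linear near $0$, we have $\{z^k\to0\}\subseteq\bigcup_j\Omega_j$.

By (5.1) with $w=0$, the $S$-distance between two solutions driven by the same errors does not decrease. Given $(e^k)_{k\ge j}$, at most one value of $\xi^j$ therefore leads to the limit $0$. The vector $z^j$ has a density and is independent of $(e^k)_{k\ge j}$. Fubini's theorem gives $\mathbb P(\Omega_j)=0$.

**Step 3:** *The iterates stay away from $0$.* The tails $w^k:=\sum_{i\ge k}\alpha_iDe^i$ exist and tend to $0$ a.s. The points $y^k:=z^k-w^k$ satisfy

$$y^{k+1}=y^k-\alpha_kDF(y^k+w^k).$$

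Fix a path with $w^k\to0$ and $z^k\not\to0$. Choose $\varepsilon>0$ such that $\|y^k\|_S\ge\varepsilon$ infinitely often and $F(z)=Jz$ for $\|z\|_S\le3\varepsilon$. For all large $k$, the following two statements hold.

- If $\varepsilon\le\|y^k\|_S\le2\varepsilon$, then $\|y^{k+1}\|_S\ge\|y^k\|_S$ by (5.1).
- If $\|y^k\|_S>2\varepsilon$, then $\|y^{k+1}-y^k\|_S\le\frac12\|y^k\|_S$, because $F$ is Lipschitz, $F(0)=0$, and $\alpha_k\to0$.

Hence $\|y^k\|_S\ge\varepsilon$ for all large $k$, and $\liminf_k\|z^k\|>0$.

The formula for the proximity operator gives $\|x^k\|\ge\min\{1,c\|z^k\|\}$. By strong convexity, $\operatorname{dist}(0,\partial\psi(x^k))$ is at least a positive constant times $\|x^k\|$. This proves the claim. ∎

On the same problem and with the same $\lambda$, plain Norm-SGD converges a.s. to the minimizer by Theorem 3.3 and Remark 3.4.

## 6. Conclusion

In the worst case, the normal map differs from a gradient by exactly the angle $\arctan(\lambda L)$. A method may turn its steps by any angle smaller than the complementary one. It then keeps the Euclidean proximal step, the $\mathcal O(\varepsilon^{-4})$ complexity, iterate convergence, and manifold identification. At the complementary angle, the guarantee $F(z^k)\to0$ is lost.

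This gives the proximal parameter a precise role: preconditioners with a large condition number $\kappa$ are safe for $\lambda$ up to about $2/(L\sqrt\kappa)$. Our counterexamples have a nonconvex smooth part, and we have not determined the exact threshold when $f$ itself is convex.

## Appendix A. Proofs of the auxiliary results

### A.1. Proof of Corollary 2.3

We begin with an observation. Suppose that $\|G-F(y)\|\le s\|F(y)\|$ and $\|y-w\|\le t\|G\|$, where $s\le1$ and $\Lambda t\le\frac14$. Then

$$\|G\|\le2\|F(y)\|\le2\|F(w)\|+\tfrac12\|G\|,$$

so $\|G\|\le4\|F(w)\|$. It follows that

$$\|G-F(w)\|\le s\|F(w)\|+2\Lambda t\|G\|\le(s+8\Lambda t)\|F(w)\|.\tag{A.1}$$

Fix $t>0$ with $24\Lambda t\le\min\{\varepsilon,1-\sin\chi\}$, and define

$$E(w):=\min_y\ H(y)+\tfrac1{4t}\|y-w\|^2,\qquad\Psi(z):=\max_w\ E(w)-\tfrac1{2t}\|w-z\|^2.$$

The minimum is attained because $H$ is continuous and $H\ge\bar\psi$. The function $\frac1{4t}\|\cdot\|^2-E$ is convex. By [21, Example 10.32], the Clarke subdifferential $\partial E(w)$ is the convex hull of the vectors $(w-y)/(2t)$, where $y$ ranges over the minimizers.

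Each such vector is a subgradient of $H$ at $y$. Thus (2.2) and (A.1), applied with $2t$ in place of $t$, give

$$\|G-F(w)\|\le(\sin\chi+16\Lambda t)\|F(w)\|\qquad\text{for all }G\in\partial E(w).$$

The function $-\Psi$ is the Moreau envelope, with parameter $t$, of the $\frac1{2t}$-weakly convex function $-E$. Hence $\nabla\Psi$ is globally Lipschitz, and $\nabla\Psi(z)=(w-z)/t\in\partial E(w)$ at the unique maximizer $w$. A second application of (A.1) gives

$$\|\nabla\Psi(z)-F(z)\|\le(\sin\chi+24\Lambda t)\|F(z)\|.$$

Finally, $\Psi\ge E\ge\bar\psi$. ∎

### A.2. Proof of Lemma 2.5

In (P), the matrix $D_k$ is $\mathcal F_k$-measurable and $\|D_k\|\le1$. Thus $\tilde e^k$ satisfies (S.1)–(S.2) in both variants, and

$$\mathbb E_k\|\zeta^{k+1}\|^2\le(1-\beta_k)^2\|\zeta^k\|^2+\beta_k^2\sigma_k^2.\tag{A.2}$$

Let $N_k:=\mathbb E\|\zeta^k\|^2$, so that $N_0=0$. We will use $(1+\beta)(1-\beta)^2\le1-\beta$ for $\beta\in[0,1]$.

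(a) Taking expectations in (A.2) and multiplying by $1+\beta_k$ gives

$$\beta_k(N_k+N_{k+1})\le N_k-N_{k+1}+2\beta_k^2\sigma_k^2.$$

Sum over $k<K$ and divide by $\rho$.

(b) By (A.2) and the Robbins–Siegmund theorem [19], a.s. $\|\zeta^k\|^2$ converges and $\sum_k\beta_k\|\zeta^k\|^2<\infty$. The limit is $0$ because $\sum_k\beta_k=\infty$. The same argument applies to $N_k$.

(c) Let $\pi_k:=(2\mu/\rho+\tau_{k-1})^\mu$, where $\tau_{-1}:=0$. Then $\pi_{k+1}/\pi_k\le\exp(\beta_k/2)\le1+\beta_k$. By (A.2), the numbers $M_k:=\pi_kN_k$ satisfy

$$M_{k+1}\le(1-\beta_k)M_k+c_k,\qquad c_k:=\pi_{k+1}\beta_k^2\sigma_k^2.$$

The sequence $\{c_k\}$ is summable by assumption, since $\tau_k\ge\alpha_0>0$. Hence

$$\sum_k\beta_kM_k\le\sum_kc_k\qquad\text{and}\qquad\sum_k\beta_kM_{k+1}\le2\sum_kc_k.$$

As $\tau_k^\mu\,\mathbb E[r_k^2]\le2M_k+M_{k+1}$, the series in (c) has finite expectation. ∎
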